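# A Data-Rate Theorem for Predictions in Online Control of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underactuated linear time-varying (LTV) system may be impossible to stabilize online unless the controller is told something about future system matrices. We determine how much it must be told in the worst case. Consider bounded, uniformly controllable systems with $d$ states and $p$ uniformly independent inputs, $1\le p<d$, whose state matrices have singular values at most $a_1\ge\dots\ge a_d>0$. The controller sees the state and the current matrices. A forecaster sees the future matrices but not the state. We prove that the critical rate of the link between them is
$$\sum_{k=1}^{d-p}\max\{0,\log_2(a_1\cdots a_k)\}\quad\text{bits per step}.$$
Above this rate, an explicit linear controller makes every such class of systems input-to-state stable. For every smaller rate, there is a class that no controller stabilizes. If the forecaster also sees the state, the sum is replaced by its largest term, as in the classical data-rate theorem. Unlike the classical rate, the sum can be increased by stable directions.

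## 1 Introduction

In many control problems the dynamics are revealed as time goes on. The inertia of a power network, for example, depends on how much renewable generation is online. An operator can measure the present dynamics, but must rely on a forecast for the future ones.

Qu et al. (2021) studied this setting for LTV systems and found a dichotomy. When the input matrix has full row rank, their COCO-LQ controller is stable however fast the system changes. Without this condition, they give an example that defeats every deterministic online controller. They recover stability for uniformly controllable systems by providing exact predictions of the next $H$ system matrices.

Exact predictions contain infinitely many bits. Robustness bounds allow small errors, but they do not identify which features of the future matter, and they do not limit what a different controller could do with a different forecast. For information about the *state*, the corresponding limit is the data-rate theorem. We ask for its counterpart for information about the *dynamics*:

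*How many bits about the future does an online controller need in order to stabilize an LTV system?*

**Contributions.** We answer this question exactly in the worst case over bounded, uniformly controllable classes. Let $m=d-p$ be the number of unactuated directions, and let $a_1\ge\dots\ge a_d$ bound the singular values of the state matrices. The $m$ numbers
$$\log^+a_1,\quad \log^+(a_1a_2),\quad\dots,\quad\log^+(a_1\cdots a_m)$$
bound the growth of lengths, areas and higher volumes. For a forecaster that does not see the state, the critical rate is their *sum*. For one that does, it is their *maximum*. In between, if there are no disturbances and the initial state is known to lie in an $N$-dimensional subspace, $N\le m$, it is the sum of the $N$ largest.

The upper bound comes from an algorithm, TRIangularizing Quantized forecasts (TRIQ), which makes the closed loop triangular in a moving frame. Its rate does not depend on the controllability horizon or on the number of uncertain parameters. The lower bound covers nonlinear and randomized controllers, unlimited lookahead and real-valued noisy forecasts. It approaches the upper bound as the controllability horizon grows. Individual classes may need less than the worst-case rate.

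**Related work.** The problem connects two lines of research.

*Online control with predictions.* Following Qu et al. (2021), Lin et al. (2021, 2022) bound the regret of predictive control in terms of the prediction window and the prediction errors. Yu et al. (2023) stabilize unknown systems without predictions when the variation is slow or infrequent. For finitely many modes, matrix inequalities characterize stabilization with mode preview (Essick et al., 2014) and without it (Lima et al., 2025). These works do not determine an information rate for the predictions.

*Control under information constraints.* The data-rate theorem (Tatikonda and Mitter, 2004; Nair and Evans, 2004) concerns a link that carries the state. So do its extensions to nonlinear systems (Colonius and Kawan, 2009) and switched systems (Berger and Jungers, 2020), the latter in terms of the largest volume growth rate. Martins et al. (2007) study rate-limited previews of disturbances, and Han et al. (2026) study the transmission of estimates of a time-invariant model. The closest work is Ranade and Sahai (2019), who quantify the value of side information about a random actuator gain in a scalar system. The formula proved here differs from the classical one through an effect that needs $m\ge2$, and we know of no earlier occurrence of it. Counting bits about the future follows the advice model of online algorithms (Emek et al., 2011).

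Our proofs use several known tools. These are moving QR frames (Benettin et al., 1980), successive rounding (Babai, 1986), the factorization of volumes in isotropic random matrix products (Newman, 1986), and negative powers of volumes as potentials (Eskin et al., 1998).

**Notation.** Logarithms are in base 2, and $\log^+=\max\{\log,0\}$. Norms are Euclidean or spectral. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. We write $\omega_k(M)=\sigma_1(M)\cdots\sigma_k(M)$, with $\omega_0=1$.

For a matrix $Y$ with columns $y_i$, the *height* $h_k(Y)$ is the distance from $y_k$ to the span of $y_1,\dots,y_{k-1}$. The volume of the first $k$ columns is $\operatorname{vol}(y_1,\dots,y_k)=h_1\cdots h_k$. We use the following standard facts:

- $\omega_k(M)$ is the maximum of $\operatorname{vol}(Mv_1,\dots,Mv_k)$ over unit vectors $v_i$, and $\omega_k$ is submultiplicative.
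- Orthogonal projections do not increase volumes.
- The volume of two concatenated lists is at most the product of their volumes.

## 2 Model & Background

We consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,1,\dots,\tag{1}$$
with state $x_t\in\mathbb R^d$, input $u_t\in\mathbb R^q$ and disturbance $w_t$. The environment picks $\theta=(A_t,B_t)_{t\ge0}$ from a known class $\mathcal S$. Let $\Phi(t,s)=A_{t-1}\cdots A_s$ and
$$\tilde B_t=[\,B_{t+H-1},\ \Phi(t+H,t+H-1)B_{t+H-2},\ \dots,\ \Phi(t+H,t+1)B_t\,].$$

**Assumption 1.** There are $b,\delta>0$ and integers $H\ge1$ and $0\le p<d$ such that, for all $\theta\in\mathcal S$ and all $t$,
$$\|A_t\|,\|B_t\|\le b,\qquad \sigma_d(\tilde B_t)\ge\delta,\qquad \sigma_p(B_t)\ge\delta .$$

The first two conditions are those of Qu et al. (2021, Section 4.3). The third is void when $p=0$. We set $m=d-p$. The case $p=d$ is excluded because the controller can then cancel the dynamics without a forecast.

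**Forecasts.** At time $t$, a *forecaster* sends a binary string $Y_t$ of prescribed length, computed from $\theta$. Its rate is $R$ if at most $Rt+O(1)$ bits are sent before time $t$. The controller computes $u_t$ from $(x_s,A_s,B_s,Y_s)_{s\le t}$. All maps are Borel measurable. Except in Section 4.4, the forecaster does not see the state, so one forecast must serve every initial state and every disturbance.

**Stability.** We use an exponential form of input-to-state stability (ISS).

**Definition 1.** A forecaster and a controller *stabilize* $\mathcal S$ with decay $\rho\in(0,1)$ if there is $C$ such that, for all $\theta\in\mathcal S$, $x_0$, $(w_s)$ and $t$,
$$\|x_t\|+\|u_t\|\le C\Big(\rho^t\|x_0\|+\sum_{s<t}\rho^{t-1-s}\|w_s\|\Big).\tag{2}$$
We write $R^*(\mathcal S)$ for the infimum of the rates at which this is possible for some $\rho$.

Under disturbances with bounded second moments, (2) also gives a finite average quadratic cost.

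**Volume growth.** For $1\le N\le m$, let $g_N(M)$ be the sum of the $N$ largest of the numbers $\log^+\omega_1(M),\dots,\log^+\omega_m(M)$. Since $g_N(MM')\le g_N(M)+g_N(M')$, the limit
$$\Lambda_N(\mathcal S)=\lim_{n\to\infty}\frac1n\sup_{\theta\in\mathcal S,\,t\ge0}g_N\big(\Phi(t+n,t)\big)$$
exists. For $\mathbf a=(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$, put $\Lambda_N(\mathbf a)=g_N(\operatorname{diag}\mathbf a)$. We abbreviate $\Lambda=\Lambda_m$, so that
$$\Lambda(\mathbf a)=\sum_{k=1}^m\log^+(a_1\cdots a_k),\qquad \Lambda_1(\mathbf a)=\sum_{i=1}^m\log^+a_i .$$
If $\sigma_i(A_t)\le a_i$ throughout $\mathcal S$, then $\Lambda_N(\mathcal S)\le\Lambda_N(\mathbf a)$.

## 3 A Naive Approach

We begin with informal bit counts for $\|A_t\|\le a$, where $a>1$. Suppose the controller tries to reset the state once every $n$ steps. The state may grow by $a^n$ between resets, so each number used in a reset needs about $n\log a$ bits.

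Sending all the predicted matrices costs about $Hd(d+q)\log a$ bits per step. It is cheaper to send a gain that resets only the unactuated part of the state. This involves $m^2$ numbers and costs about $m^2\log a$ bits per step. The critical rate turns out to be smaller still, namely $\frac12m(m+1)\log a$. Resetting is wasteful because the closed loop does not have to contract in the Euclidean norm on each block.

One might instead guess that the classical rate suffices, so that only expanding directions are charged. This guess is too low.

**Example 1.** Let $d=3$, $p=1$ and $\mathbf a=(4,\frac12,\frac12)$. Only one direction expands, and the classical formula gives $2$ bits per step. This is the cost of keeping one known trajectory bounded. However, the same forecast must work for a whole plane of unactuated states, and areas in that plane can double at every step. Theorem 1 shows that the critical rate is $2+1=3$.

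## 4 Main Result

**Theorem 1.** *Fix $1\le p<d$ and $a_1\ge\dots\ge a_d>0$. Then*
$$\sup_{\mathcal S}R^*(\mathcal S)=\sum_{k=1}^{d-p}\log^+(a_1\cdots a_k),$$
*where $\mathcal S$ ranges over the classes with $\sigma_i(A_t)\le a_i$ that satisfy Assumption 1 for this $p$ and some $q,H,b,\delta$. If the decay $\rho\in(0,1)$ is prescribed, the supremum is $\Lambda(\mathbf a/\rho)$.*

We describe the algorithm in Section 4.1 and give its guarantee in Section 4.2. Section 4.3 contains the lower bound, and Section 4.4 treats forecasters with information about the state. The proofs are in the appendices.

### 4.1 TRIangularizing Quantized Forecasts (TRIQ)

The controller can remove $p$ components of the state without help. Let $V_t\in\mathbb R^{d\times m}$ have orthonormal columns that are orthogonal to $p$ leading left singular vectors of $B_t$. There is a matrix $K_t$, computed from $B_t$, with $\|K_t\|\le1/\delta$ and $I+B_tK_t=V_tV_t^\top$. To *project* at time $t$ means to replace a planned input $u$ by $u+K_t(A_tx_t+B_tu)$. This gives
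$$x_{t+1}=V_tV_t^\top(A_tx_t+B_tu)+w_t .$$

Fix $n>H$ and let $t_j=1+jn$. The controller projects at time $0$, with planned input zero. In the block starting at $t_j$, it plans stacked inputs $\bar u_j\in\mathbb R^{qH}$ for the first $H$ steps and zero inputs afterwards. It projects at times $t_j+H-1$ and $t_{j+1}-1$. The reduced state $\xi_j=V_{t_j-1}^\top x_{t_j}\in\mathbb R^m$ then satisfies
$$\xi_{j+1}=D_j(F_j\xi_j+G_j\bar u_j)+\tilde w_j,\tag{3}$$
where
$$F_j=V_{t_j+H-1}^\top\Phi(t_j+H,t_j)V_{t_j-1},\qquad G_j=V_{t_j+H-1}^\top\tilde B_{t_j},$$
$$D_j=V_{t_{j+1}-1}^\top\Phi(t_{j+1},t_j+H)V_{t_j+H-1}.$$
Here $\tilde w_j$ is a linear function of $w_{t_j-1},\dots,w_{t_{j+1}-1}$, bounded uniformly in $j$ and $\theta$.

At time $t_j$ the controller need not know $F_j$, $G_j$ or $D_j$. The forecaster therefore sends it a quantized gain. The *precision* of a dyadic rational $u$ is the least integer $\beta\ge0$ with $u\in2^{-\beta}\mathbb Z$. The precision of a matrix is the sum of the precisions of its entries.

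**Lemma 1.** *Let $D,F\in\mathbb R^{m\times m}$ and $G\in\mathbb R^{m\times r}$, with $\|F\|,\|G\|\le L$ and $\sigma_m(G)\ge1/L$. Let $Q\in\mathbb R^{m\times N}$ have orthonormal columns. There is $U\in\mathbb R^{r\times N}$, with entries in $[-C,C]$ and precision at most $g_N(D)+C$, such that all heights of $D(FQ+GU)$ are at most $1/2$. The constant $C$ depends only on $m,r,L$.*

The columns of $U$ are chosen one at a time. Each column only has to be controlled modulo the span of the earlier ones. This makes the cost of column $k$ at most the $k$-th largest of the numbers $\log^+\omega_i(D)$, up to a constant.

> **Algorithm 1: TRIQ.** Parameter: block length $n>H$.
>
> Set $Q_0=I_m$ and project at time $0$. For $j=0,1,\dots$:
>
> 1. **Forecast.** At time $t_j$, the forecaster sends the matrix $U_j$ that Lemma 1 gives for $(D_j,F_j,G_j,Q_j)$.
> 2. **Play.** The controller runs the block with $\bar u_j=U_jQ_j^\top\xi_j$.
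> 3. **Update.** After the block, both parties compute the same QR factorization $D_j(F_jQ_j+G_jU_j)=Q_{j+1}T_j$.

Step 3 uses only past data, so the frame $Q_j$ costs no communication. All choices of bases and factorizations follow fixed Borel rules.

### 4.2 Stability

**Theorem 2.** *Let $\mathcal S$ satisfy Assumption 1.*

*(a) For every $R>\Lambda(\mathcal S)$ and all large $n$, TRIQ has rate $R$ and stabilizes $\mathcal S$. The controller is linear in the state, and the forecaster reads $n$ steps ahead.*

*(b) If $\|A_t\|\le a$ with $a\ge1$, then every rate $R>\frac12m(m+1)\log a$ suffices with a forecaster that reads only $H$ steps ahead.*

In the coordinates $Q_j^\top\xi_j$, the closed loop is driven by the triangular matrices $T_j$. Their off-diagonal entries may be large, but their diagonal entries are at most $1/2$ in absolute value. One fixed rescaling turns all of them into contractions.

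Part (b) uses the same prediction window as Qu et al. (2021). For $p\ge1$, Theorem 1 shows that a longer window cannot lower its worst-case rate.

### 4.3 The Necessary Information in Predictions

The lower bound applies to a more general kind of forecast. Let $\theta$ be random with constant $B_t$. Let $(Y_t)$ be any process jointly distributed with $\theta$, with values in standard Borel spaces. It may include noisy predictions and the controller's random seed. Define
$$\mathcal I_t=\sum_{s<t}I(A_s\,;\,Y_0,\dots,Y_{s-1}\mid A_0,\dots,A_{s-1}).$$
This is a directed information (Massey, 1990). It counts what the controller learns about each matrix before that matrix is revealed. By the chain rule, a forecaster of rate $R$ has $\mathcal I_t\le Rt+O(1)$, even if it shares an independent random seed with the controller.

**Theorem 3.** *Let $1\le p<d$, $a_1\ge\dots\ge a_d>0$ and $n\ge d$. There are a class $\mathcal S_n$ and a probability law $\mu$ on it with the following properties.*

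*(a) The class satisfies Assumption 1 with $q=p$ and $H=2n$. Its input matrix is constant, and $\sigma_i(A_t)=a_i$ for all $i,t$.*

*(b) Let $\theta\sim\mu$, $w=0$ and $1\le N\le m$. Suppose that a controller, using the same process $(Y_t)$ for each of the first $N$ standard basis vectors as initial state, keeps these $N$ trajectories bounded in probability. Then*
$$\liminf_{t\to\infty}\frac{\mathcal I_t}{t}\ge\Lambda_N(\mathbf a)-\varepsilon_n,\qquad \varepsilon_n=\frac{d^3}{n}\log\Big(2\sqrt d\,\big(2+n\Lambda(\mathbf a)\big)\Big).$$

The error $\varepsilon_n$ vanishes as $n\to\infty$. It is also only logarithmic in $\Lambda(\mathbf a)$ when $n=d$. Thus, for fixed $d$ and strong instability, the formula in Theorem 1 is accurate to first order already at $H=2d$.

The proof follows the $N$ trajectories together. Without a forecast, a product of negative powers of their volumes decreases exponentially in expectation, whatever the controller does. A forecast that keeps all of them bounded must therefore make an exponentially rare event typical.

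### 4.4 Knowledge of the State

The next result shows that the terms of $\Lambda$ correspond to the dimensions of the forecaster's uncertainty about the state.

**Theorem 4.** *Let $\mathcal S$ satisfy Assumption 1.*

*(a) If $Y_t$ may also depend on $x_0,\dots,x_t$, then every rate $R>\Lambda_1(\mathcal S)$ suffices for (2). The worst-case critical rate over the classes of Theorem 1 is $\Lambda_1(\mathbf a)$.*

*(b) Suppose instead that $w=0$ and that $x_0$ lies in an $N$-dimensional subspace known to both parties, $1\le N\le m$. Then every rate $R>\Lambda_N(\mathcal S)$ suffices for (2). The worst-case critical rate over these subspaces and the classes of Theorem 1 is $\Lambda_N(\mathbf a)$.*

## 5 Examples

The table evaluates the worst-case rates, with $a>1$.

| Singular value bounds | Forecaster sees the state | Forecaster does not |
|---|---|---|
| arbitrary, $m=1$ | $\log^+a_1$ | $\log^+a_1$ |
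| $(a,\dots,a)$ | $m\log a$ | $\frac12m(m+1)\log a$ |
| $(a,1,\dots,1)$ | $\log a$ | $m\log a$ |
| $(4,\frac12,\frac12)$, $p=1$ | $2$ | $3$ |

We always have $\Lambda\le m\Lambda_1$, and the third row attains this bound. In that row, each neutral unactuated direction costs as much as the unstable one.

A structured class can be much cheaper. If $(A_t,B_t)$ takes finitely many values and Assumption 1 holds, an exact $H$-step prediction has bounded length. Sending one every $n$ steps allows the controller to reset the state, so $R^*(\mathcal S)=0$.

## 6 Conclusion

We determined the worst-case rate of information about future dynamics needed to stabilize bounded, uniformly controllable LTV systems online. Two questions remain open. The first is to compute $R^*(\mathcal S)$ for an individual class, for which $\Lambda(\mathcal S)$ is only an upper bound. The second is to find the best quadratic cost at a given rate. Our cost is finite, but our bound on it deteriorates as the rate approaches the threshold.

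## Appendix A: Proof of Theorem 2

We first prove a rounding lemma and deduce Lemma 1 from it. We then count the bits and prove ISS.

### A.1 Rounding

**Lemma 2.** *Let $M$ be a matrix with $r$ columns, and let $u^*\in\mathbb R^r$. There is $u\in\mathbb R^r$ with $\|M(u-u^*)\|\le1/8$ and $\|u-u^*\|_\infty\le2^r$, whose precision is at most $\max_j\log^+\omega_j(M)+r\log(16r)$.*

*Proof.* Append zero rows to $M$ if needed and take a QR factorization with column pivoting. After permuting coordinates, we obtain an upper triangular $r\times r$ matrix $T$ with $\|Me\|=\|Te\|$ for all $e$. It satisfies $T_{11}\ge\dots\ge T_{rr}\ge0$ and $|T_{ij}|\le T_{ii}$.

Put $\beta_i=\lceil\log^+(8rT_{ii})\rceil$ and write $e=u-u^*$. For $i=r,\dots,1$, choose $u_i\in2^{-\beta_i}\mathbb Z$ so that
$$\Big|e_i+\sum_{j>i}\frac{T_{ij}}{T_{ii}}e_j\Big|\le2^{-\beta_i}.$$
If $T_{ii}=0$, row $i$ vanishes and we read the ratios as zero.

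Each coordinate of $Te$ is at most $1/(8r)$ in absolute value, so $\|Me\|\le1/8$. Also $|e_i|\le1+\sum_{j>i}|e_j|$, which gives $|e_i|\le2^{r-i}$. Finally, if exactly $j$ diagonal entries exceed $1$, then
$$\sum_i\beta_i\le r\log(16r)+\log(T_{11}\cdots T_{jj}).$$
The last product is the volume of $j$ columns of $M$, and hence is at most $\omega_j(M)$. ∎

### A.2 Proof of Lemma 1

In this proof, $C$ and $C_0$ denote constants that depend only on $m,r,L$. Let $q_k$ and $u_k$ be the columns of $Q$ and $U$, and set
$$z_k=Fq_k+Gu_k,\qquad y_k=Dz_k.$$

*Construction.* Suppose $u_1,\dots,u_{k-1}$ have been chosen. Let $\Pi_k$ be the orthogonal projector onto the orthogonal complement of $y_1,\dots,y_{k-1}$. Call $k$ *active* if $\|\Pi_kD\|\ge3/8$. These norms are nonincreasing in $k$, so the active indices form an initial segment.

If $k$ is active, choose $z^*$ with $\|z^*\|\le1$ and $\|\Pi_kDz^*\|=3/8$. Otherwise take $z^*=0$. Let $u^*$ be the minimum-norm solution of $Fq_k+Gu^*=z^*$, so that $\|u^*\|\le L(1+L)$. Obtain $u_k$ by applying Lemma 2 to $u^*$ and $M_k=\Pi_kDG$. Then $\|u_k\|,\|z_k\|\le C_0$, and
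$$\Pi_ky_k=\Pi_kDz^*+M_k(u_k-u^*).$$
Hence the height $h_k=\|\Pi_ky_k\|$ lies in $[1/4,1/2]$ if $k$ is active, and is at most $1/8$ otherwise.

*Precision.* If $k$ is inactive, then $\|M_k\|\le L$, so $u_k$ has precision at most $C$.

Let $k$ be active. All earlier heights are at least $1/4$, so $\Pi_k$ has rank $m-k+1$. It is therefore enough to bound $\omega_j(M_k)$ for $1\le j\le m-k+1$. For unit vectors $v_1,\dots,v_j$ and any $0\le i\le k-1$,
$$\begin{aligned}
h_1\cdots h_{k-1}\operatorname{vol}(\Pi_kDv_1,\dots,\Pi_kDv_j)
&=\operatorname{vol}(y_1,\dots,y_{k-1},Dv_1,\dots,Dv_j)\\
&\le h_1\cdots h_{k-1-i}\operatorname{vol}(Dz_{k-i},\dots,Dz_{k-1},Dv_1,\dots,Dv_j)\\
&\le h_1\cdots h_{k-1-i}\,C_0^{\,i}\,\omega_{i+j}(D).
\end{aligned}$$
Dividing by the heights gives $\omega_j(\Pi_kD)\le(4C_0)^i\omega_{i+j}(D)$. Since this holds for each $i$,
$$\omega_j(M_k)\le C\min\{\omega_j(D),\dots,\omega_{j+k-1}(D)\}.$$
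The minimum is over $k$ distinct indices in $\{1,\dots,m\}$. It is thus at most the $k$-th largest of $\omega_1(D),\dots,\omega_m(D)$. By Lemma 2, the precision of $u_k$ is at most $\log^+$ of that number plus $C$. Summing over $k\le N$ gives $g_N(D)+C$. ∎

### A.3 Rate and ISS

*Rate.* By Assumption 1, $F_j$ and $G_j$ satisfy the hypotheses of Lemma 1 with $r=qH$ and a constant $L$ independent of $n$, $j$ and $\theta$. Moreover,
$$\omega_k(D_j)\le\omega_k\big(\Phi(t_{j+1},t_j+H)\big).$$
So every $U_j$ has precision at most an integer $\ell_n\le n\Lambda(\mathcal S)+o(n)$.

There are at most $(\ell_n+1)^{rm}$ ways to assign precisions to the entries of $U_j$. Each assignment allows at most $(2C+1)^{rm}2^{\ell_n}$ matrices. Hence $U_j$ can be specified with $\ell_n+O(\log n)$ bits. This is at most $\lfloor Rn\rfloor$ for large $n$.

*ISS.* Fix such an $n$. From (3), the vector $\zeta_j=Q_j^\top\xi_j$ satisfies
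$$\zeta_{j+1}=T_j\zeta_j+Q_{j+1}^\top\tilde w_j .$$
In any QR factorization, including that of a singular matrix, the $k$-th diagonal entry is bounded in absolute value by the $k$-th height. Thus $|(T_j)_{kk}|\le1/2$. All entries of $T_j$ are bounded by some $M\ge1$ independent of $j$ and $\theta$.

Let $\eta=1/(4mM)$ and $S=\operatorname{diag}(\eta^{m-1},\dots,\eta,1)$. The $(i,k)$ entry of $ST_jS^{-1}$ is $\eta^{k-i}(T_j)_{ik}$. Its strictly upper triangular part therefore has norm at most $m\eta M=1/4$. It follows that
$$\|S\zeta_{j+1}\|\le\tfrac34\|S\zeta_j\|+\|\tilde w_j\|.\tag{4}$$
The projection before each block gives $\|x_{t_j}\|\le\|\xi_j\|+\|w_{t_j-1}\|$. Within a block, $x_t$ and $u_t$ are uniformly bounded linear functions of $x_{t_j}$ and $w_{t_j},\dots,w_{t-1}$. The same is true of the initial step. Iterating (4) proves (2) with $\rho=(3/4)^{1/n}$, which is part (a).

*Part (b).* In Step 1, apply Lemma 1 with $a^nI_m$ in place of $D_j$. The forecaster then needs only the matrices up to time $t_j+H-1$. The precision is at most
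$$g_m(a^nI_m)+C=\tfrac12m(m+1)\,n\log a+C.$$
For $Z=F_jQ_j+G_jU_j$, we have
$$h_k(D_jZ)\le\|D_j\|h_k(Z)\le h_k(a^nZ)\le\tfrac12.$$
The rest of the proof is unchanged. ∎

## Appendix B: Proof of Theorem 3

We construct the class, estimate a negative moment of Gaussian volumes, and use it to bound the success probability of a controller without a forecast. A change of measure completes the proof.

### B.1 The Class

Let $\Delta=\operatorname{diag}\mathbf a$ and $B_t=B=\begin{bmatrix}0\\ I_p\end{bmatrix}$. Starting at time $0$, divide time into blocks of length $n$. In the first $d$ steps of each block, let $A_t=\Delta W_t$ with $W_t$ orthogonal. In the remaining steps, let $A_t=\Delta$. Write $\nu$ for the law under which the $W_t$ are independent and Haar distributed.

During the first $d$ steps of a block, the subspace reachable from zero evolves by $E\mapsto\Delta W_tE+\operatorname{range}B$. Under $\nu$, given the past, $W_tE$ is a uniformly random subspace of its dimension. So the new dimension is $\min\{d,\dim E+p\}$ almost surely, and the $d$-step reachability matrix has rank $d$.

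Choose $\delta_0>0$ so that the $d$-th singular value of this matrix is at least $\delta_0$ with probability at least $1/2$. Let $\mathcal S_n$ consist of the sequences for which this holds in every block. Under $\mu$, the blocks are independent, and each is conditioned on this event. On the first $J$ blocks,
$$d\mu/d\nu\le2^J.\tag{5}$$

Every window of length $2n$ contains a full block. Hence, for $H=2n$,
$$\sigma_d(\tilde B_t)\ge\delta_0\min\{1,a_d\}^{2n}.$$
The other claims in part (a) are immediate.

### B.2 A Negative Moment

Part (b) is trivial if $\Lambda_N(\mathbf a)=0$. Otherwise, reduce $N$ if necessary so that all terms in $\Lambda_N(\mathbf a)$ are positive. This does not change its value.

The sequence $k\mapsto\log(a_1\cdots a_k)$ is concave. Its $N$ largest values on $\{1,\dots,m\}$ can therefore be taken at consecutive indices $l,\dots,K$, where $K=l+N-1\le m$. Thus
$$\Lambda_N(\mathbf a)=\sum_{k=l}^K\log(a_1\cdots a_k),\qquad \gamma:=\sum_{k=l}^Kk\le\frac{d^2}2 .$$

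Fix $\alpha\in(0,1)$. For a matrix $X$ with $N$ columns, define
$$\psi(X)=\prod_{i=1}^Nh_i(X)^{-\alpha(l+N-i)}=\operatorname{vol}(x_1,\dots,x_N)^{-\alpha l}\prod_{k=1}^{N-1}\operatorname{vol}(x_1,\dots,x_k)^{-\alpha},$$
with $\psi(X)=\infty$ if the columns are dependent. We use three properties:

1. Deleting rows cannot decrease $\psi$.
2. If $T$ is invertible and upper triangular, then $\psi(XT)=\psi(X)\psi(T)$.
3. If all columns of $X$ have norm at most $M$, where $M\ge1$, then $\psi(X)\ge M^{-\gamma}$.

**Lemma 3.** *Let $Z\in\mathbb R^{m\times N}$ have independent standard Gaussian entries, and let $D=\operatorname{diag}(c_1,\dots,c_m)$ with all $c_i>0$. Then*
$$\mathbb E\,\psi(DZ)\le\Big(\frac2{1-\alpha}\Big)^{\gamma}\prod_{k=l}^K(c_1\cdots c_k)^{-\alpha}.$$

*Proof.* Write $z_i$ for the columns of $Z$ and $h_i=h_i(DZ)$. Let $v_k(j)$ be the volume of $z_1,\dots,z_j$ after truncation to their first $k$ coordinates, with $v_k(0)=1$. These volumes are almost surely positive for $k\ge j$. Define
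$$\Psi_j=\prod_{i=1}^jh_i^{-\alpha(l+j-i)}\prod_{k=l+j}^Kv_k(j)^{-\alpha}.$$
Then $\Psi_0=1$ and $\Psi_N=\psi(DZ)$. With $k_0=l+j-1$, we have
$$\frac{\Psi_j}{\Psi_{j-1}}=\left(\frac{h_1\cdots h_{j-1}\,h_j^{\,l}}{v_{k_0}(j-1)}\prod_{k=k_0+1}^K\frac{v_k(j)}{v_k(j-1)}\right)^{-\alpha}.\tag{6}$$

Condition on $z_1,\dots,z_{j-1}$. For $k_0\le k\le K$, let $E_k$ be the space of vectors that are supported on the first $k$ coordinates and orthogonal to $z_1,\dots,z_{j-1}$. It has dimension $k-j+1$. The ratio $v_k(j)/v_k(j-1)$ is the length of the projection of $z_j$ onto $E_k$.

Let $\Pi$ project onto the orthogonal complement of $Dz_1,\dots,Dz_{j-1}$. Let $f_1,\dots,f_l$ be an orthonormal basis of $E_{k_0}$. Then
$$h_1\cdots h_{j-1}\,\omega_l(\Pi D)\ge\operatorname{vol}(Dz_1,\dots,Dz_{j-1},Df_1,\dots,Df_l)\ge c_1\cdots c_{k_0}\,v_{k_0}(j-1),$$
where the second inequality keeps only the first $k_0$ rows.

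Let $e_1,\dots,e_l$ be leading right singular vectors of $\Pi D$. For each $i\le l$ we have $h_j=\|\Pi Dz_j\|\ge\sigma_i(\Pi D)|e_i^\top z_j|$. Multiplying these inequalities gives
$$\frac{h_1\cdots h_{j-1}\,h_j^{\,l}}{v_{k_0}(j-1)}\ge c_1\cdots c_{k_0}\prod_{i=1}^l|e_i^\top z_j|.\tag{7}$$

Next, for $k=k_0+1,\dots,K$ in turn, choose a unit vector $e_{k-j+1}\in E_k$ orthogonal to $e_1,\dots,e_{k-j}$. This is possible because $\dim E_k=k-j+1$. Then
$$v_k(j)/v_k(j-1)\ge|e_{k-j+1}^\top z_j|.\tag{8}$$

The $K-j+1$ vectors $e_i$ are orthonormal and do not depend on $z_j$. Hence the variables $e_i^\top z_j$ are conditionally independent standard Gaussians. A standard Gaussian $g$ satisfies
$$\mathbb E|g|^{-\alpha}\le1+\int_0^1x^{-\alpha}\,dx\le\frac2{1-\alpha}.$$
Combining (6), (7) and (8), we obtain
$$\mathbb E[\Psi_j\mid z_1,\dots,z_{j-1}]\le\Big(\frac2{1-\alpha}\Big)^{K-j+1}(c_1\cdots c_{l+j-1})^{-\alpha}\,\Psi_{j-1}.$$
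Iterating over $j$ proves the lemma, since $\sum_{j=1}^N(K-j+1)=\gamma$. ∎

We now pass to orthonormal frames. Let $P=[I_m\ \ 0]$, and let $O\in\mathbb R^{d\times N}$ be a uniformly random matrix with orthonormal columns. A standard Gaussian $Z\in\mathbb R^{d\times N}$ has a QR factorization $Z=OT$ with $T$ independent of $O$. Hence, for every integer $i\ge1$,
$$\mathbb E\,\psi(P\Delta^iZ)=\mathbb E\,\psi(P\Delta^iO)\cdot\mathbb E\,\psi(Z).$$
Each height of $Z$ is at most the norm of the corresponding column, and $\mathbb E\log\|z_k\|\le\frac12\log d$. Jensen's inequality therefore gives $\mathbb E\,\psi(Z)\ge d^{-\gamma/2}$. By Lemma 3,
$$\mathbb E\,\psi(P\Delta^iO)\le\kappa\,2^{-\alpha i\Lambda_N(\mathbf a)},\qquad \kappa=\Big(\frac{2\sqrt d}{1-\alpha}\Big)^{\gamma}.\tag{9}$$

### B.3 Controllers Without a Forecast

Let $X_t\in\mathbb R^{d\times N}$ collect the trajectories started from the first $N$ standard basis vectors, with $w=0$. Let $\mathcal E_t$ be the event that every column of $X_t$ has norm at most $t$.

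**Lemma 4.** *For every controller without a forecast and every positive multiple $t$ of $n$,*
$$\mu(\mathcal E_t)\le t^{\gamma}\,2^{-t(\Lambda_N(\mathbf a)-\varepsilon_n)}.$$

*Proof.* If necessary, extend the controller by zero inputs to histories that do not occur in $\mathcal S_n$. We first work under $\nu$.

Let $s$ be one of the first $d$ times of a block, and let $s+i$ be the next such time. The matrix $X_s$ depends only on $A_0,\dots,A_{s-1}$, so it is independent of $W_s$. Since $PB=0$ and $\Delta$ is diagonal,
$$PX_{s+i}=P\Delta^iW_sX_s,$$
whatever inputs are used.

Suppose $X_s$ has full column rank, and write its QR factorization as $X_s=QT$. Given the past, $W_sQ$ is a uniformly random orthonormal frame. By properties 1 and 2,
$$\psi(X_{s+i})\le\psi(P\Delta^iW_sQ)\,\psi(X_s).$$
Thus (9) gives
$$\mathbb E_\nu[\psi(X_{s+i})\mid A_0,\dots,A_{s-1}]\le\kappa\,2^{-\alpha i\Lambda_N(\mathbf a)}\psi(X_s).$$
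This inequality is trivial if $X_s$ is rank deficient.

Each block contains $d$ such times, and their gaps $i$ sum to $n$. Using $\psi(X_0)=1$ and (5), we get
$$\mathbb E_\mu\,\psi(X_{Jn})\le\big(2\kappa^d\,2^{-\alpha n\Lambda_N(\mathbf a)}\big)^J .$$
Choose $\alpha=1-1/(2+n\Lambda(\mathbf a))$. Then $(1-\alpha)n\Lambda_N(\mathbf a)\le1$, so the logarithm of the factor in parentheses is at most
$$-n\Lambda_N(\mathbf a)+2+\frac{d^3}{2}\log\Big(2\sqrt d\,\big(2+n\Lambda(\mathbf a)\big)\Big)\le-n\big(\Lambda_N(\mathbf a)-\varepsilon_n\big).$$
The last step uses $d\ge2$. On $\mathcal E_t$, property 3 gives $\psi(X_t)\ge t^{-\gamma}$. Markov's inequality finishes the proof. ∎

### B.4 Change of Measure

Let $t$ be a multiple of $n$, and let $\mathbb P$ be the law of $(A_0,Y_0,\dots,A_{t-1},Y_{t-1})$. Define a second law $\mathbb Q$ sequentially:

- Draw $A_s$ from its conditional law under $\mu$ given $A_0,\dots,A_{s-1}$.
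- Draw $Y_s$ from a version of its conditional law under $\mathbb P$ given $A_0,\dots,A_s$ and $Y_0,\dots,Y_{s-1}$.

The chain rule for relative entropy gives $D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb Q)=\mathcal I_t$.

Under $\mathbb Q$, the matrices have law $\mu$, and each $Y_s$ can be generated from $A_0,\dots,A_s$ and an independent random seed. For a fixed seed, the controller is therefore a controller without a forecast. Averaging Lemma 4 over the seed shows that its bound holds for $\mathbb Q(\mathcal E_t)$.

The data processing inequality, applied to the indicator of $\mathcal E_t$, now gives
$$\mathcal I_t\ge\mathbb P(\mathcal E_t)\log\frac1{\mathbb Q(\mathcal E_t)}-1\ge\mathbb P(\mathcal E_t)\Big(t\big(\Lambda_N(\mathbf a)-\varepsilon_n\big)-\gamma\log t\Big)-1 .$$
The $N$ trajectories are bounded in probability, so $\mathbb P(\mathcal E_t)\to1$. This proves part (b) along multiples of $n$. Since $\mathcal I_t$ is nondecreasing, the bound holds along all $t$. ∎

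## Appendix C: Proofs of Theorems 1 and 4

**Proof of Theorem 1.** For every admissible class, Theorem 2 gives $R^*(\mathcal S)\le\Lambda(\mathcal S)\le\Lambda(\mathbf a)$.

Conversely, suppose a forecaster of rate $R$ and a controller stabilize $\mathcal S_n$. The messages do not depend on the initial state, so Theorem 3 applies with $N=m$. It gives $R\ge\Lambda(\mathbf a)-\varepsilon_n$. Letting $n\to\infty$ proves the formula.

For a prescribed decay $\rho$, substitute
$$x_t'=\rho^{-t}x_t,\qquad u_t'=\rho^{-t}u_t,\qquad w_t'=\rho^{-t-1}w_t.$$
This replaces $(A_t,B_t)$ by $(A_t/\rho,B_t/\rho)$ and preserves Assumption 1, with new constants. Stabilizing the new system gives (2) with decay $\rho$ for the original one. Conversely, decay $\rho$ for the original system makes $x_t'$ bounded when $w=0$, which is all that Theorem 3 requires. Both bounds therefore apply with $\mathbf a/\rho$ in place of $\mathbf a$. ∎

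**Proof of Theorem 4.** For part (a), let the forecaster apply Lemma 1 with $N=1$ and $Q=\xi_j/\|\xi_j\|$, taking any unit vector if $\xi_j=0$. The controller plays $\bar u_j=\|\xi_j\|U_j$. By (3),
$$\|\xi_{j+1}\|\le\tfrac12\|\xi_j\|+\|\tilde w_j\|.$$
As in Appendix A.3, this gives (2) with $n\Lambda_1(\mathcal S)+o(n)$ bits per block.

For the lower bound, fix $w=0$ and start from the first standard basis vector. The messages are then functions of $\theta$. Theorem 3 with $N=1$ gives $R\ge\Lambda_1(\mathbf a)-\varepsilon_n$ on $\mathcal S_n$.

For part (b), after the initial projection $\xi_0$ lies in a subspace of dimension at most $N$ that both parties know. Choose $Q_0\in\mathbb R^{m\times N}$ with orthonormal columns whose span contains this subspace. Run TRIQ with $N$ columns and thin QR factorizations.

Since $w=0$, each $\xi_j$ stays in the range of $Q_j$. The argument of Appendix A.3 then proves exponential decay with $n\Lambda_N(\mathcal S)+o(n)$ bits per block. For the lower bound, take the span of the first $N$ standard basis vectors and apply Theorem 3. In both parts, letting $n\to\infty$ gives the stated worst-case rate. ∎
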